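# A Characterization of Rank Similarity for Instrumental Variable Identification of Distributional Causal Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrument reveals the effect of a treatment only among compliers. To obtain the effect on the response distribution of the whole population, one needs a further assumption, most often rank similarity. We ask which other assumptions could take its place, for a binary treatment and a binary instrument without defiers. We consider assumptions that restrict only the response mechanism and are irrefutable, meaning that they exclude no observed distribution in the model class. For responses with continuous positive densities, every such assumption that identifies the distributional causal effect implies rank similarity or its mirror image, provided that it is inherited by subpopulations or satisfies a continuity or differentiability condition. For responses with an atom of unrestricted mass, including binary, ordinal, count and top-coded responses, no such assumption identifies the effect. This needs no regularity condition, and the worst-case width of the bounds on a risk difference is at least $1/8$. Finally, we treat irrefutable restrictions on the joint law of potential outcomes with positive marginal densities. Identification then forces each potential outcome to be a function of the other. Under positive regression dependence, the worst-case width of the bounds lies between one and eight times the largest change of rank that the restriction permits.

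## 1 Introduction

A treatment can change the spread or the tails of a response as well as its mean, so the natural targets of a causal analysis are the two interventional distributions. Under hidden confounding, a binary instrumental variable (IV) without defiers identifies both distributions among compliers (Imbens and Angrist, 1994; Imbens and Rubin, 1997). Always-takers, however, are never seen untreated, and never-takers are never seen treated. Every statement about the whole population rests on an assumption that fills in these two missing distributions.

The standard choice is rank similarity. It underlies IV quantile regression (IVQR; Chernozhukov and Hansen, 2005) and the distributional IV estimator (DIVE) of Kook and Pfister (2024). The closest work to ours is that of Vuong and Xu (2017) and Wüthrich (2020), who show that rank similarity fills in the missing distributions using the quantile–quantile map of the compliers. This construction has two notable properties. It leaves open how individuals select into treatment, and under a support condition it never contradicts the observed distribution.

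Because rank similarity is a strong assumption, many alternatives have been studied. They include effect homogeneity on a chosen scale (Hernán and Robins, 2006), preservation of stochastic dominance (Han and Xu, 2023), and restrictions on the dependence or joint support of the potential outcomes (Heckman et al., 1997; Frandsen and Lefgren, 2021; Koch and Imai, 2026). For discrete responses, rank-based IV models generally give only bounds (Chesher, 2010; Shaikh and Vytlacil, 2011). Kook and Pfister (2024) propose a weaker rank condition and leave discrete and censored responses open. These works examine particular assumptions or families of assumptions. They do not settle whether some assumption not yet proposed could share both properties of rank similarity.

We address this question by quantifying over all sets of response mechanisms. There are three main results.

- For continuous positive densities, and under any one of three regularity conditions, an irrefutable identifying assumption implies rank similarity or rank reversal (Theorem 1). The hypotheses mention neither ranks nor monotone response functions.
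- For irrefutable restrictions on the joint law of Lebesgue-equivalent potential outcomes, identification forces a deterministic one-to-one relation between them. Under positive regression dependence, the worst-case bounds are narrow if and only if ranks are nearly invariant (Theorem 2).
- If the response has an atom of unrestricted mass, every irrefutable assumption leaves bounds of worst-case width at least $1/8$ (Theorem 3).

The last two results need no regularity condition. To our knowledge, all three are new.

Section 2 defines the model and response assumptions. Section 3 treats continuous responses and Section 4 responses with atoms. Section 5 draws consequences for estimators, and Section 6 discusses limitations. All proofs are in the appendix.

## 2 Response assumptions

We use a structural causal model (SCM) of the type introduced by Kook and Pfister (2024), with a binary instrument and no defiers.

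**Setting 1 (IV-SCM).** Let $Z,H,N_D,N_Y$ be independent, where $Z\in\{0,1\}$ has a fixed non-degenerate law and the hidden confounder $H$ takes values in an arbitrary standard Borel space. Let
$$
D:=r(Z,H,N_D)\in\{0,1\},\qquad Y:=g_D(H,N_Y)\in\mathbb R,
$$
with $r$ non-decreasing in $Z$. Write $Y(d):=g_d(H,N_Y)$. An individual is an always-taker, a complier or a never-taker if $(r(0,H,N_D),r(1,H,N_D))$ equals $(1,1)$, $(0,1)$ or $(0,0)$, respectively. The conditional probabilities of these types given $H$ are $p_a,p_c,p_n$. Their means are the shares $\pi_a,\pi_c,\pi_n$, and we require $\pi_c>0$.

The *response mechanism* consists of the laws of $H$ and $N_Y$ and the functions $g_0,g_1$. The *treatment mechanism* is $(p_a,p_c,p_n)$, which can be any measurable probability vector.

Let $t=(t_0,t_1)$ be the pair of interventional laws, that is, the laws of $Y(0)$ and $Y(1)$. Denote their cumulative distribution functions (CDFs) by $F_0^*,F_1^*$. The *distributional causal effect* is the signed measure $\tau:=t_1-t_0$, or equivalently the function $F_1^*-F_0^*$.

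For a bounded measurable function $f$ of $H$, define the signed measures
$$
M_d^f(B):=\mathbb E\big[f(H)\,\mathbb 1\{Y(d)\in B\}\big],\qquad d\in\{0,1\}.
$$
If $f\ge0$ and $\mathbb Ef=1$, we call the pair of laws $(M_0^f,M_1^f)$ a *subpopulation*. The weights $p_a/\pi_a$, $p_c/\pi_c$ and $p_n/\pi_n$ give the subpopulations $a=(a_0,a_1)$, $c=(c_0,c_1)$ and $n=(n_0,n_1)$. Types with share zero are ignored. We have
$$
\begin{aligned}
\mathbb P(Y\in\cdot\,,D=1\mid Z=z)&=\pi_aa_1+z\,\pi_cc_1,\\
\mathbb P(Y\in\cdot\,,D=0\mid Z=z)&=\pi_nn_0+(1-z)\,\pi_cc_0 .
\end{aligned}\tag{1}
$$
Hence the observed law determines, and is determined by, the shares and the four laws $a_1,c_0,c_1,n_0$. The laws $a_0$ and $n_1$ are missing.

We fix a class $\mathcal P$ of response laws, of one of two kinds.

- $\mathcal P_{\rm cont}$ contains all laws with a continuous, strictly positive Lebesgue density on $\mathbb R$.
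- $\mathcal P_\mu$ contains all laws equivalent to a given $\sigma$-finite measure $\mu$ on $\mathbb R$ that is not concentrated at one point. For Lebesgue measure we write $\mathcal P_{\rm Leb}$.

In both cases all types have the same support, so none of our negative results is due to a lack of overlap.

**Definition 1 (Admissibility).** A response mechanism is *admissible* if every subpopulation whose weight is bounded away from zero lies in $\mathcal P^2$. An IV-SCM is *admissible* if its response mechanism is admissible and $a,c,n\in\mathcal P^2$. An *IV law* is any law of the form (1) with $\pi_c>0$, $\pi_a,\pi_n\ge0$ and $a_1,c_0,c_1,n_0\in\mathcal P$.

For $\mathcal P_\mu$, a response mechanism is admissible exactly when $t\in\mathcal P_\mu^2$. For $\mathcal P_{\rm cont}$, admissibility implies that $M_d^f$ has a continuous density for every bounded $f$. From now on, all mechanisms and IV-SCMs are admissible.

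**Definition 2 (Response assumptions).** A *response assumption* is an arbitrary set $\mathcal A$ of response mechanisms. An IV-SCM *satisfies* $\mathcal A$ if its response mechanism belongs to $\mathcal A$.

- $\mathcal A$ is *irrefutable* if every IV law is generated by some IV-SCM satisfying $\mathcal A$.
- The *worst-case width* of $\mathcal A$ at a Borel set $B$ is $w(B):=\sup|\tau(B)-\tilde\tau(B)|$. The supremum runs over all pairs of IV-SCMs that satisfy $\mathcal A$ and have the same observed law. We put $w^*:=\sup_yw((-\infty,y])$.
- $\mathcal A$ is *identifying* if $w^*=0$.

Note that $w(B)=w(\mathbb R\setminus B)\le1$. An irrefutable identifying assumption is the IV counterpart of a nonparametric saturated model for missing data (Robins, 1997).

### 2.1 Rank similarity and rank reversal

Let $U_d:=F_d^*(Y(d))$. For $\mathcal P=\mathcal P_{\rm cont}$, *rank similarity* is the set $\mathcal A^+$ of mechanisms under which $U_1$ and $U_0$ have the same conditional law given $H$. *Rank reversal* is the set $\mathcal A^-$ of mechanisms under which $U_1$ and $1-U_0$ have the same conditional law given $H$.

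Write $F_P$ for the CDF of $P$ and $T_\#P$ for the image of $P$ under a map $T$. For $x\in\mathcal P_{\rm cont}^2$, put
$$
T_x^+:=F_{x_1}^{-1}\circ F_{x_0},\qquad T_x^-:=F_{x_1}^{-1}\circ(1-F_{x_0}).
$$
These are the only two homeomorphisms of $\mathbb R$ that send $x_0$ to $x_1$. A mechanism belongs to $\mathcal A^+$ (respectively $\mathcal A^-$) exactly when there is an increasing (respectively decreasing) homeomorphism $T$ such that
$$
M_1^f=T_\#M_0^f\quad\text{for all bounded }f.\tag{2}
$$
Taking $f=p_c$ shows that $T=T_c^\pm$. The missing laws are therefore
$$
n_1=(T_c^\pm)_\#\,n_0,\qquad a_0=(T_c^\pm)^{-1}_\#\,a_1.\tag{3}
$$
With the plus sign, this is the formula of Vuong and Xu (2017) and Wüthrich (2020). It gives the population target of both IVQR and DIVE in Setting 1.

**Example 1 (Identifying but refutable).** Assume that $\mathbb P(Y(1)\le y\mid H)-\mathbb P(Y(0)\le y\mid H)$ does not depend on $H$, for every $y$. Then $\tau=c_1-c_0$, which is the Wald ratio applied to $\mathbb 1\{Y\le y\}$. The assumption also gives $n_1=n_0+c_1-c_0$. It is refuted whenever this measure is not non-negative.

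## 3 Characterizing rank similarity

### 3.1 Regularity assumptions

In Sections 3.1 and 3.2, $\mathcal P=\mathcal P_{\rm cont}$, and convergence of laws means uniform convergence of CDFs. Differences of laws are regarded, through their CDFs, as elements of the Banach space $\mathbb B$ of continuous functions that vanish at $\pm\infty$.

Suppose that $\mathcal A$ is irrefutable and identifying. For $q=(a_1,c_0,c_1,n_0)\in\mathcal P^4$, let $\Delta(q)\in\mathbb B$ be the identified effect when all three shares equal $1/3$. For $t\in\mathcal P^2$, the point $q_t:=(t_1,t_0,t_1,t_0)$ describes data that show no sign of confounding.

**Assumption 1 (Regularity).** At least one of the following holds.

**(HER)** *Heredity.* If a mechanism in $\mathcal A$ is modified by multiplying the law of $H$ by a bounded density, and the result is admissible, then the result belongs to $\mathcal A$.

**(CON)** *Continuity.* Take any sequence of IV-SCMs satisfying $\mathcal A$ along which $\pi_c\to1$ and $c$ converges in $\mathcal P^2$. If never-takers are present throughout and $n_0$ converges, then $n_1$ converges. If always-takers are present throughout and $a_1$ converges, then $a_0$ converges.

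**(DIF)** *Differentiability.* There are linear maps $\dot\Delta_t:\mathbb B^4\to\mathbb B$ such that $(t,v)\mapsto\dot\Delta_t(v)$ is continuous and, for all $t\in\mathcal P^2$ and $q\in\mathcal P^4$,
$$
\lim_{\epsilon\downarrow0}\frac{\Delta(q_t+\epsilon(q-q_t))-\Delta(q_t)}{\epsilon}=\dot\Delta_t(q-q_t).
$$

Heredity says that the assumption describes how individuals respond, regardless of how common each kind of individual is. It involves no smoothness. Continuity says that the imputed laws remain stable when non-compliers are rare. Differentiability is a condition of the kind used in the delta method, and it is required only at apparently unconfounded data.

**Proposition 1 (Sufficiency).** Both $\mathcal A^+$ and $\mathcal A^-$ are irrefutable and identifying, and both satisfy (HER), (CON) and (DIF).

The first half of this statement is essentially known from the work leading to (3). Appendix A.1 contains a proof. The next result shows that differentiability alone forces a linear relation between treated and untreated laws.

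**Proposition 2 (Linearity).** Let $\mathcal A$ be irrefutable and identifying, and assume (DIF). Then there are linear maps $L_t,L_t':\mathbb B\to\mathbb B$, jointly continuous in $t$ and their argument, with the following property. Every subpopulation $x$ of a mechanism in $\mathcal A$ with interventional laws $t$ satisfies
$$
x_1-t_1=L_t(x_0-t_0),\qquad x_0-t_0=L_t'(x_1-t_1).\tag{4}
$$
In particular, (CON) holds.

The proof is in Appendix A.2.

### 3.2 Characterization result

Our first main result is the converse of Proposition 1. It is proved in Appendix A.3.

**Theorem 1 (Characterization).** Assume Setting 1 with $\mathcal P=\mathcal P_{\rm cont}$. Let $\mathcal A$ be an irrefutable and identifying response assumption that satisfies Assumption 1. Then
$$
\mathcal A\subseteq\mathcal A^+\cup\mathcal A^- .
$$
Under (CON) or (DIF), either $\mathcal A\subseteq\mathcal A^+$ or $\mathcal A\subseteq\mathcal A^-$. The effect is then given by (3), with the same sign for every IV law.

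The idea is as follows. Since the treatment mechanism is unrestricted, a subpopulation can be the never-takers of one instrument and the always-takers of another. The rules that impute $n_1$ and $a_0$ must therefore be inverse to each other. Since subpopulations can be pooled, both rules must respect mixtures. By irrefutability, both accept every law as an input. An invertible rule of this kind cannot add noise, so it relabels the response values. Continuity of the densities then makes the relabelling monotone.

The conditional rank similarity of Kook and Pfister (2024) requires similarity of ranks only given the propensity $\mathbb E[D\mid H]$. It thus depends on the treatment mechanism. If it is to hold for every treatment mechanism, it reduces to $\mathcal A^+$, because the propensity can take one value on an arbitrary set of confounder values and another value on its complement.

### 3.3 Relation to potential outcomes and rank invariance

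Many assumptions are stated directly for the joint law of $(Y(0),Y(1))$ and allow selection on the potential outcomes themselves. For these, no regularity condition is needed, and there is a quantitative result. It rests on the following lemma, which holds for every class $\mathcal P$ of Section 2 and is proved in Appendix A.4.

**Lemma 1 (Sign transfer).** Let $\mathcal A$ be irrefutable. For every mechanism in $\mathcal A$, every bounded measurable $f\le1$ and every $d\in\{0,1\}$,
$$
M_d^f\ge0\quad\Longrightarrow\quad M_{1-d}^f(B)\ge-w(B)\ \text{ for all Borel sets }B .
$$

The function $f$ may take negative values. For $d=1$, the proof nevertheless treats it as a probability of being an always-taker. The premise ensures that the resulting observed law is legitimate, so $\mathcal A$ has to explain it. Han and Xu (2023) impose a related transfer property, for CDFs, as an assumption. Here the property is a consequence of irrefutability.

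Let $\mathcal J$ be any set of laws on $\mathbb R^2$ with margins in $\mathcal P_{\rm Leb}$. Let $\mathcal A_{\mathcal J}$ contain all response mechanisms under which the law of $(Y(0),Y(1))$ belongs to $\mathcal J$. The largest change of rank permitted by $\mathcal J$ is
$$
s(\mathcal J):=\sup_{\mathcal J}\ \operatorname{ess\,sup}|U_1-U_0| .
$$
A joint law has *positive regression dependence* if, for every $y_0$, a version of $\mathbb P(Y(0)\le y_0\mid Y(1)=y_1)$ is non-increasing in $y_1$.

**Theorem 2 (Restrictions on the joint law).** Assume Setting 1 with $\mathcal P=\mathcal P_{\rm Leb}$, and let $\mathcal A_{\mathcal J}$ be irrefutable.

(a) For every law in $\mathcal J$, every $d$ and every Borel set $B$, there is a Borel set $B'$ such that $Y(d)\in B$ implies $Y(1-d)\in B'$ almost surely, and $t_{1-d}(B')\le t_d(B)+w(B)$.

(b) If $\mathcal A_{\mathcal J}$ is identifying, then under every law in $\mathcal J$ each potential outcome is almost surely a measurable function of the other.

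(c) If every law in $\mathcal J$ has positive regression dependence, then
$$
s(\mathcal J)\le w^*\le8\,s(\mathcal J).
$$
In this case, $\mathcal A_{\mathcal J}$ is identifying if and only if it implies rank invariance, $U_1=U_0$.

The proof is in Appendix A.5. By (a), an irrefutable restriction that admits even one law with an everywhere positive joint density has $w^*=1$, the same value as no assumption at all. This applies, for example, to a Gaussian copula with correlation $0.99$. The worst case here includes laws with few compliers.

**Example 2 (Relabelled responses).** Let $\psi$ exchange $[0,1)$ and $[1,2)$ by translation and fix all other points. Let $\mathcal J$ require rank invariance of $\psi(Y(0))$ and $\psi(Y(1))$. Applying (3) to $\psi(Y)$ shows that $\mathcal A_{\mathcal J}$ is irrefutable and identifying for $\mathcal P_{\rm Leb}$. It is also hereditary. Hence the functions in Theorem 2(b) need not be monotone, and $\mathcal P_{\rm cont}$ cannot be replaced by $\mathcal P_{\rm Leb}$ in Theorem 1.

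## 4 Discrete and censored responses

Kook and Pfister (2024, Appendix A) show by example that their residual-based conditions fail for a binary response. The next result shows that no other irrefutable response assumption can restore identification. It covers binary, ordinal, count and zero-inflated responses, as well as responses censored at a fixed threshold.

**Theorem 3 (Responses with an atom).** Assume Setting 1 with $\mathcal P=\mathcal P_\mu$, where $\mu(\{y^*\})>0$ for some $y^*$. Then every irrefutable response assumption satisfies
$$
w(\{y^*\})\ge\tfrac18 .
$$
In particular, no response assumption is both irrefutable and identifying.

The proof is in Appendix A.6. For a binary response, $\tau(\{1\})$ is the average causal effect. Every response assumption that identifies this effect is therefore contradicted by some IV law, whatever scale it is stated on.

The bound is not caused by weak instruments. The proof uses only laws whose complier share is arbitrarily close to $1/2$, where the assumption-free bounds have width close to $1/2$.

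## 5 Consequences for IV estimators

The large-sample limit of an IV estimator is a map $\Psi$ that assigns an effect to each IV law. A common objection to complier effects is that they change with the instrument. One may therefore ask whether any given data could have come from a population in which $\Psi$ is correct for every instrument.

**Corollary 1 (Dependence on the instrument).** Assume Setting 1, and let $\Psi$ be any map from IV laws to finite signed measures.

(a) Let $\mathcal P=\mathcal P_\mu$ with $\mu(\{y^*\})>0$, and let $0\le\epsilon<1/16$. There is an IV law such that, for every response mechanism able to generate it, some treatment mechanism makes $\Psi$ miss $\tau(\{y^*\})$ by more than $\epsilon$.

(b) Let $\mathcal P=\mathcal P_{\rm cont}$. Suppose that the restriction of $\Psi$ to equal shares is differentiable in the sense of (DIF), and that $\Psi$ is neither of the two maps defined by (3). There is an IV law such that, for every response mechanism able to generate it, some treatment mechanism makes $\Psi$ differ from $\tau$.

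The proof is in Appendix A.7. By Proposition 1, the common target of IVQR and DIVE does not have the defect in (b).

## 6 Discussion and outlook

For continuous positive densities, an identifying response assumption that satisfies Assumption 1 either implies rank similarity, up to reversal, or excludes some observed laws. For responses with an atom, every identifying response assumption excludes some observed laws. An analysis of such a response must therefore report bounds, use a refutable assumption, or restrict treatment selection.

Refutability is not in itself a flaw, since it may allow an assumption to be checked. Our notion concerns population laws, and we make no claim about the power of tests. Rank similarity itself can become testable when covariates or further instrument values are available (see, e.g., Dong and Shen, 2018).

Our results do not cover models that also restrict the treatment mechanism. Examples are bivariate probit and marginal treatment effect models, which order individuals by a single selection index (Brinch et al., 2017; Kline and Walters, 2019), and copula invariance (Chernozhukov et al., 2024).

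Two questions remain open. We have not determined whether Theorem 1 holds without Assumption 1, and we do not know the best constants in Theorems 2(c) and 3.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix a sign and drop it from the notation. Identification follows from (3).

For irrefutability, take any IV law. The map $T_c$ is a $C^1$-diffeomorphism, so (3) defines laws $a_0,n_1\in\mathcal P_{\rm cont}$. Let $H$ be the type, with probabilities $\pi_a,\pi_c,\pi_n$, and let $a,c,n$ be the conditional laws of the potential outcomes. This IV-SCM generates the given law and satisfies (2).

Property (2) is preserved when the law of $H$ is multiplied by a bounded density. This gives (HER).

For (DIF), use $(T_c)_\#c_0=c_1$ to write
$$
3\Delta(q)=2(c_1-c_0)+a_1-n_0+(T_c)_\#(n_0-c_0)-(T_c^{-1})_\#(a_1-c_1).
$$
Along the path $q_t+\epsilon(q-q_t)$, the differences $n_0-c_0$ and $a_1-c_1$ are $\epsilon$ times fixed elements of $\mathbb B$. The two push-forwards act on $v\in\mathbb B$ as $\pm v\circ T_c^{-1}$ and $\pm v\circ T_c$. It therefore suffices to show that these are jointly continuous in $(c,v)$.

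If $c^j\to c$ in $\mathcal P^2$, then $T_{c^j}\to T_c$ pointwise. By monotonicity, the convergence is uniform when the maps are viewed as homeomorphisms of the compact interval $[-\infty,\infty]$. The same holds for the inverses. Every $v\in\mathbb B$ is continuous on this interval, and composition preserves the supremum norm, so joint continuity follows. The same argument shows that $c\mapsto(T_c)_\#P$ is continuous for each $P\in\mathcal P$.

Finally, (CON) follows from Proposition 2, whose proof does not use the present result. ∎

### A.2 Proof of Proposition 2

Apply irrefutability to an IV law with $\pi_c=1$. This shows that every $t\in\mathcal P^2$ is the pair of interventional laws of some mechanism in $\mathcal A$. Combining that mechanism with $p_a=p_c=p_n=1/3$ gives
$$
\Delta(q_t)=t_1-t_0\quad\text{for all }t\in\mathcal P^2.\tag{5}
$$

Now fix a mechanism in $\mathcal A$ with interventional laws $t$. Take $f$ with $|f|\le1/2$ and $\mathbb Ef=0$, and put $v_d:=M_d^f$. For $\epsilon\in[0,1]$, consider the treatment mechanisms
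$$
(p_a,p_c,p_n)=\tfrac13(1,\,1-\epsilon f,\,1+\epsilon f)\quad\text{and}\quad\tfrac13(1+\epsilon f,\,1-\epsilon f,\,1).
$$
Both have equal shares, and the true effect does not depend on $\epsilon$. Differentiating at zero gives
$$
\dot\Delta_t(0,0,0,v_0)=\dot\Delta_t(0,v_0,v_1,0)=\dot\Delta_t(v_1,0,0,0).
$$
By (5), applied to $t+\epsilon(v_0,v_1)$, these three terms sum to $v_1-v_0$. Each thus equals $(v_1-v_0)/3$. Define
$$
L_tv:=v+3\dot\Delta_t(0,0,0,v),\qquad L_t'v:=v-3\dot\Delta_t(v,0,0,0).
$$
Then $v_1=L_tv_0$ and $v_0=L_t'v_1$. By scaling, this holds for all bounded $f$ with mean zero, which proves (4).

Along a sequence as in (CON), $t$ has the same limit as $c$. Hence (4) and joint continuity give (CON). ∎

### A.3 Proof of Theorem 1

Under (HER), put $\mathcal Q:=\mathcal P$. Under (CON), let $\mathcal Q$ be the closure of $\mathcal P$, which is the set of all atomless laws. By Proposition 2, (DIF) needs no separate treatment.

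For each $c\in\mathcal P^2$, we construct a set $S_c\subseteq\mathcal Q^2$ with three properties.

- **(P1)** Either coordinate of a point of $S_c$ determines the other.
- **(P2)** For all $P,Q\in\mathcal Q$, the set $S_c$ contains a point $x$ with $x_0=P$, a point $x'$ with $x_1'=Q$, and the segment between them.
- **(P3)** If a mechanism in $\mathcal A$ has interventional laws $c$, then all its subpopulations with weight $1/2\le f\le3/2$ belong to $S_c$.

By (P1) and (P2), $S_c$ is the graph of a bijection $\Lambda_c:\mathcal Q\to\mathcal Q$. Given $x,x'\in S_c$, apply (P2) with $P=x_0$ and $Q=x_1'$. By (P1), the resulting segment joins $x$ and $x'$. Thus $S_c$ is convex and $\Lambda_c$ is affine.

**Step 1: Construction under (HER).** Let $S_c$ contain all convex combinations of the type subpopulations of any single IV-SCM that satisfies $\mathcal A$ and has complier laws $c$.

Property (P2) follows by applying irrefutability to an IV law with three positive shares, complier laws $c$, $n_0=P$ and $a_1=Q$. For (P3), use $(p_a,p_c,p_n)=(2-f,1,f)/3$.

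For (P1), let $x\in S_c$. In the corresponding IV-SCM, let $f_x$ and $f_c$ be the weights of $x$ and of the compliers. Multiply the law of $H$ by the bounded density $(f_x+f_c)/2$. The new mechanism is admissible: for a weight bounded away from zero, its measures have continuous densities and dominate a multiple of $c_d$. By (HER), it belongs to $\mathcal A$.

Give this mechanism the treatment mechanism $p_n=f_x/(f_x+f_c)$, $p_c=1-p_n$. Half of the population then consists of compliers with laws $c$, and the other half of never-takers with laws $x$. The observed law depends only on $(c,x_0)$, and the effect is $(c_1-c_0+x_1-x_0)/2$. Since $\mathcal A$ is identifying, $x_0$ determines $x_1$. Using always-takers instead shows that $x_1$ determines $x_0$.

**Step 2: Construction under (CON).** Let $S_c$ contain all limits of sequences $x^j\in\mathcal P^2$, where $x^j$ is a subpopulation of a mechanism in $\mathcal A$ whose interventional laws $t^j$ converge to $c$.

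Constant sequences show that $S_c$ contains every subpopulation in $\mathcal P^2$ of a mechanism in $\mathcal A$ with interventional laws $c$. This gives (P3). A diagonal argument gives
$$
c^j\to c\text{ in }\mathcal P^2,\quad x^j\in S_{c^j},\quad x^j\to x\quad\Longrightarrow\quad x\in S_c.\tag{6}
$$

For (P1), suppose that $x,x'\in S_c$ and $x_0=x_0'$. Interleave their defining sequences, and let $f^j$ be the weight of the $j$th subpopulation. Set
$$
p_n=\frac{f^j}{(j+1)\sup f^j},\qquad p_c=1-p_n.
$$
Then $\pi_c\to1$, the complier laws converge to $c$, and $n_0\to x_0$. By (CON), $n_1$ converges, so $x_1=x_1'$. The other direction uses always-takers.

For (P2), take $P^j,Q^j\in\mathcal P$ converging to $P,Q$. For $j\ge3$, apply irrefutability to the IV law with complier laws $c$, $n_0=P^j$, $a_1=Q^j$ and $\pi_a=\pi_n=1/j$. The interventional laws converge to $c$, and by (CON) both $n$ and $a$ converge. Convex combinations of $n$ and $a$ are subpopulations, so the limiting segment lies in $S_c$.

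**Step 3: The form of $\Lambda_c$.** We claim that, for each $c$, there is a sign such that
$$
\Lambda_cP=(T_c^\pm)_\#P\quad\text{for all }P\in\mathcal P.\tag{7}
$$
Define $n_0,a_1\in\mathcal P$ by $dn_0/dc_0=2F_{c_0}$ and $da_1/dc_1=2F_{c_1}$.

Under (HER), $\Lambda_cc_0=c_1$, and both $\Lambda_cn_0$ and $\Lambda_c^{-1}a_1$ lie in $\mathcal P$. Lemma 2 in Appendix B gives (7).

Under (CON), apply irrefutability to the IV law with these $a_1,c,n_0$ and $\pi_a=\pi_n=1/j$. Let $t^j$ be the resulting interventional laws, so that $t^j\to c$. All three type subpopulations lie in $S_{t^j}\cap\mathcal P^2$. By Lemma 2, $\Lambda_{t^j}$ agrees on $\mathcal P$ with $(T_c^+)_\#$ or with $(T_c^-)_\#$. Pass to a subsequence with constant sign. Then $(P,(T_c^\pm)_\#P)\in S_{t^j}$ for every $P\in\mathcal P$, and (6) gives (7).

**Step 4: Conclusion.** Take a mechanism in $\mathcal A$ with interventional laws $t$. By (P3) and (7), $M_1^f=(T_t^\pm)_\#M_0^f$ whenever $1/2\le f\le3/2$ and $\mathbb Ef=1$. These weights span all bounded functions, so (2) holds. Hence $\mathcal A\subseteq\mathcal A^+\cup\mathcal A^-$.

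Under (CON), let $C^\pm$ be the set of $c$ for which (7) holds with the given sign. The two sets cover $\mathcal P^2$. They are disjoint, because the two push-forwards differ at the law $n_0$ of Step 3. They are closed in $\mathcal P^2$, by (6) and the continuity of $c\mapsto(T_c^\pm)_\#P$ shown in Appendix A.1. Since $\mathcal P^2$ is convex and hence connected, one of them is empty. ∎

### A.4 Proof of Lemma 1

We treat $d=1$. The case $d=0$ is the same, with never-takers in place of always-takers.

It suffices to prove the inequality for $(1-2\epsilon)f+\epsilon$ and let $\epsilon\downarrow0$. We may thus assume that $f\le1-\epsilon$ and $M_1^f\ge\epsilon t_1$. Then $0<\mathbb Ef<1$, and each of $M_1^f$, $M_0^{1-f}$ and $M_1^{1-f}$ is a positive multiple of a law in $\mathcal P$. Consequently,
$$
\pi_aa_1=M_1^f,\qquad\pi_cc_0=M_0^{1-f},\qquad\pi_cc_1=M_1^{1-f},\qquad\pi_n=0
$$
defines an IV law. By irrefutability, it is generated by an IV-SCM satisfying $\mathcal A$. Its interventional laws $\tilde t$ satisfy
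$$
\tilde t_1=M_1^f+M_1^{1-f}=t_1,\qquad\tilde t_0\ge M_0^{1-f}=t_0-M_0^f.\tag{8}
$$

Choose $k>0$ with $\inf f>-k$. We build two IV-SCMs satisfying $\mathcal A$. The first uses the original response mechanism with
$$
p_a=\frac{f+k}{1+k},\qquad p_c=\frac{1-f}{1+k}.
$$
Both functions are bounded away from zero. The second uses the IV-SCM obtained above, but turns each complier into an always-taker with probability $k/(1+k)$, independently of everything else.

Both are admissible, neither has never-takers, and both have
$$
\pi_aa_1=M_1^f+\frac{k}{1+k}M_1^{1-f},\qquad\pi_cc_e=\frac{M_e^{1-f}}{1+k},\quad e\in\{0,1\}.\tag{9}
$$
By (1), their observed laws agree. Since $\tilde t_1=t_1$, the definition of $w$ gives $|t_0(B)-\tilde t_0(B)|\le w(B)$. By (8),
$$
M_0^f(B)\ge t_0(B)-\tilde t_0(B)\ge-w(B).\qquad∎
$$

### A.5 Proof of Theorem 2

**Part (a).** By symmetry, take $d=0$. For any law in $\mathcal J$, the mechanism with $H=(Y(0),Y(1))$ belongs to $\mathcal A_{\mathcal J}$. Put $h(y):=\mathbb P(Y(0)\in B\mid Y(1)=y)$ and, for $\eta>0$,
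$$
f:=1-\frac{\mathbb 1\{Y(0)\in B\}}{\max\{h(Y(1)),\eta\}} .
$$
Then $f$ is bounded, $f\le1$ and $\mathbb E[f\mid Y(1)]\ge0$. Hence $M_1^f\ge0$, and Lemma 1 gives
$$
-w(B)\le M_0^f(B)=t_0(B)-\mathbb E\left[\frac{h(Y(1))}{\max\{h(Y(1)),\eta\}}\right].
$$
As $\eta\downarrow0$, the expectation tends to $t_1(B')$, where $B':=\{h>0\}$. Moreover, $\mathbb P(Y(0)\in B,\,Y(1)\notin B')=0$.

**Part (b).** If $\mathcal A_{\mathcal J}$ is identifying, then $w(B)=0$ for all Borel sets $B$. The two events in (a) then agree almost surely. Thus $Y(0)$ and $Y(1)$ generate the same $\sigma$-field up to null sets, which proves the claim.

**Part (c), lower bound.** Apply the construction in (a) to $B=\{F_0^*\le u\}$, where $u\in(0,1)$. By positive regression dependence, $B'$ is a lower half-line, and its $t_1$-mass is at most $u+w^*$. Hence, almost surely,
$$
U_0\le u\ \Longrightarrow\ U_1\le u+w^*.
$$
For the complement of $B$, the set $B'$ is an upper half-line of mass at most $1-u+w^*$. Hence, almost surely,
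$$
U_0>u\ \Longrightarrow\ U_1\ge u-w^*.
$$
Letting $u$ range over the rationals gives $|U_1-U_0|\le w^*$ almost surely.

**Part (c), upper bound.** Write $s=s(\mathcal J)$, and take an IV-SCM satisfying $\mathcal A_{\mathcal J}$. Laws in $\mathcal P_{\rm Leb}$ have continuous, strictly increasing CDFs, so $T:=F_{c_1}^{-1}\circ F_{c_0}$ is a homeomorphism. Fix $y_0$, and put
$$
y_1:=T(y_0),\qquad u_d:=F_d^*(y_d),\qquad E_d:=\{U_d\le u_d\}.
$$
The events $E_0$ and $E_1$ have the same probability among compliers.

Suppose that $u_1>u_0+s$. Then $E_0\subseteq\{U_1\le u_0+s\}$ almost surely. Among compliers, the latter event is strictly less probable than $E_1$, because $c_1$ is equivalent to $t_1$. This is a contradiction. By symmetry, $|u_1-u_0|\le s$. Therefore
$$
\mathbb P(E_1\setminus E_0)\le\mathbb P(u_0<U_0\le u_1+s)\le2s,
$$
and likewise $\mathbb P(E_0\setminus E_1)\le2s$.

The function
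$$
G(y_0):=\pi_aF_{a_1}(y_1)+\pi_cF_{c_0}(y_0)+\pi_nF_{n_0}(y_0)
$$
is determined by the observed law. It differs from $u_0$ only by replacing $E_0$ with $E_1$ among always-takers. Since $F_{c_0}(y_0)=F_{c_1}(y_1)$, it differs from $u_1$ only by the opposite replacement among never-takers. Hence $|G(y_0)-u_d|\le2s$ for both $d$.

It follows that $F_1^*-F_0^*$ is uniformly within $4s$ of the observable function $G\circ T^{-1}-G$. This gives $w^*\le8s$. ∎

### A.6 Proof of Theorem 3

Put $B:=\mathbb R\setminus\{y^*\}$, so that $w(B)=w(\{y^*\})$. Let $\delta$ be the point mass at $y^*$, and let $R$ be a law equivalent to the restriction of $\mu$ to $B$. For $u\in(0,1)$, the law $P_u:=(1-u)\delta+uR$ belongs to $\mathcal P_\mu$.

Fix $\eta\in(0,1/2)$, put $\alpha:=1/2-\eta$, and consider the IV law with
$$
\pi_a=\pi_c=\alpha,\qquad\pi_n=2\eta,\qquad a_1=c_0=P_\eta,\qquad c_1=n_0=P_{1/2}.
$$
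By irrefutability, it is generated by an IV-SCM satisfying the assumption. Let $\theta:=a_0(\{y^*\})\in[0,1]$ in this IV-SCM. We apply Lemma 1 twice.

First, take $f=p_c-p_a/2\le1$. Then $M_1^f=\alpha(P_{1/2}-P_\eta/2)\ge0$, so
$$
-w(B)\le M_0^f(B)=\alpha\Big(\eta-\frac{1-\theta}{2}\Big).\tag{10}
$$

Second, take $f=p_a-\theta p_c+p_n\le1$. Since $a_0\ge\theta\delta$ and $2\eta P_{1/2}\ge\eta R$,
$$
M_0^f=\alpha a_0-\alpha\theta P_\eta+2\eta P_{1/2}\ \ge\ \alpha\theta\delta+\eta R-\alpha\theta P_\eta\ \ge\ 0 .
$$
Therefore
$$
-w(B)\le M_1^f(B)\le\alpha\Big(\eta-\frac\theta2\Big)+2\eta.\tag{11}
$$

Adding (10) and (11) eliminates $\theta$ and gives
$$
2w(B)\ge\alpha\Big(\frac12-2\eta\Big)-2\eta .
$$
Letting $\eta\downarrow0$ proves that $w(B)\ge1/8$.

For the remark on instrument strength, note that the laws compared in (9) have complier share $(1-\mathbb Ef)/(1+k)$. In the two applications, $k$ can be taken arbitrarily close to $1/2$ and to $\theta$, respectively. The corresponding shares are arbitrarily close to $(2-\alpha)/3$ and $\alpha$, and both tend to $1/2$. ∎

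### A.7 Proof of Corollary 1

For (a), let $\mathcal A$ contain the response mechanisms for which the error of $\Psi$ at $\{y^*\}$ is at most $\epsilon$ under every treatment mechanism. Then $w(\{y^*\})\le2\epsilon<1/8$. By Theorem 3, some IV law is generated by no mechanism in $\mathcal A$.

For (b), let $\mathcal A$ contain the response mechanisms for which $\Psi$ equals $\tau$ under every treatment mechanism. This assumption is identifying. If it were irrefutable, its identified effect would equal $\Psi$ on all IV laws, and (DIF) would hold. By Theorem 1, $\Psi$ would be one of the two maps defined by (3), which was excluded. ∎

## Appendix B: Auxiliary result

The following lemma is a variant of the classical fact that order isomorphisms and isometries of function spaces are induced by point maps (Kaplansky, 1947; Lamperti, 1958). We give a direct proof of the form needed above.

**Lemma 2 (Affine bijections).** Let $\mathcal Q$ be $\mathcal P_{\rm cont}$ or the set of atomless laws on $\mathbb R$, and let $\Lambda:\mathcal Q\to\mathcal Q$ be an affine bijection. Suppose that $a,c,n\in\mathcal P_{\rm cont}^2$ lie on its graph, with
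$$
\frac{dn_0}{dc_0}=2F_{c_0},\qquad\frac{da_1}{dc_1}=2F_{c_1}.
$$
Then $\Lambda$ agrees on $\mathcal P_{\rm cont}$ with $(T_c^+)_\#$ or with $(T_c^-)_\#$.

*Proof.* Write $F_d:=F_{c_d}$. The linear span $E$ of $\mathcal Q$ consists of all finite signed measures with a continuous density in the first case, and of all atomless finite signed measures in the second. In both cases, $E$ is closed under $v\mapsto|v|$.

Being affine, $\Lambda$ extends to a linear bijection of $E$ that preserves total mass. If $v\in E$ is non-negative, then $v+\epsilon c_0$ is a positive multiple of an element of $\mathcal Q$. Thus $\Lambda v\ge-\epsilon c_1$ for all $\epsilon>0$, and so $\Lambda v\ge0$. The same holds for $\Lambda^{-1}$. Hence $\Lambda$ is an order isomorphism, and $\Lambda|v|=|\Lambda v|$. In particular, $\Lambda$ preserves the total variation norm.

Define continuous positive functions $\sigma,\rho$ on $(0,1)$ by
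$$
\tfrac12n_1=\sigma(F_1)\,c_1,\qquad\tfrac12a_0=\rho(F_0)\,c_0 .
$$
Then $\Lambda(F_0\,c_0)=\sigma(F_1)\,c_1$. Since $F_0\le1$ and $\Lambda c_0=c_1$, we have $\sigma\le1$.

Every continuous piecewise linear function $\varphi$ on $[0,1]$ is a linear combination of $1$, $u$ and functions $|u-k|$. For all such $\varph i$, it follows that
$$
\Lambda\big(\varphi(F_0)\,c_0\big)=\varphi(\sigma(F_1))\,c_1.\tag{12}
$$
Comparing total masses shows that $\sigma$ preserves Lebesgue measure. Both sides of (12) are therefore isometric as functions of $\varphi\in L^1(0,1)$. By approximation, (12) holds for every continuous integrable $\varphi$ on $(0,1)$.

Take $\varphi=\rho$. The left side of (12) is then $\Lambda(a_0/2)=F_1\,c_1$, so $\rho(\sigma(u))=u$ for almost every $u$. By continuity, this identity holds everywhere on the open set $O:=\{\sigma<1\}$. Thus $\sigma$ is injective on $O$, and $O$ has full measure.

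Suppose that $\sigma(u^*)=1$ for some $u^*\in(0,1)$. There are points of $O$ on both sides of $u^*$. By the intermediate value theorem, $\sigma$ takes some value below $1$ on both sides, contradicting injectivity on $O$. Hence $O=(0,1)$.

The function $\sigma$ is now continuous and injective, so it is strictly monotone. Since it preserves Lebesgue measure, either $\sigma(u)=u$ for all $u$ or $\sigma(u)=1-u$ for all $u$.

Finally, every $P\in\mathcal P_{\rm cont}$ has the form $\varphi(F_0)\,c_0$ with $\varphi$ continuous and integrable. Equation (12) then gives $\Lambda P=(T_c^+)_\#P$ in the first case and $\Lambda P=(T_c^-)_\#P$ in the second. ∎
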